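# Preserving lagged correlations in a linear factor model raises the Johnson–Lindenstrauss exponent from 2 to 5/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shuffling the observation dates of a set of time-series does not change their covariance matrix. A factor model can therefore reproduce this matrix and still lose every lead–lag relation. We ask how many factors are needed if the reconstructed series must also have the right cross-covariances at lags $1,\dots,H$. For long series and models drawn independently of the data, we find the asymptotically exact answer. The smallest worst-case mean square error with $k$ factors is $\frac15\big(\frac{15\pi H}{4k}\big)^{4/5}$, and accuracy $\varepsilon$ with probability $1-\delta$ takes $\frac{15\pi}{8}H\varepsilon^{-5/2}\log(1/\delta)$ factors. Without lags the orders are $1/k$ and $\varepsilon^{-2}\log(1/\delta)$, so a single lag changes the exponents. For large data sets, fitting the factors to the data does not improve the worst-case order.

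## 1 Introduction

### 1.1 Time-series as vectors

When time-series are regarded as vectors, their covariances become inner products. Inner products survive a random projection to a much lower dimension (Johnson and Lindenstrauss, 1984). A time-series has more structure than a vector, however, because its coordinates are ordered. The ordering is seen by the inner products between one series and the time-shifts of another.

### 1.2 Factor models

Tanskanen, Lukkarinen and Vatanen (2016) turned random projection into a factor model. They project series of length $d$ onto $k$ white-noise factors and then rebuild series of length $d$ from the loadings. They prove that the covariances of the rebuilt series are unbiased, with variance at most $8/k$ for standardized data.

Because the output of this model is again a set of time-series, it has autocorrelations and lead–lag correlations of its own, and one can ask whether they are correct. Such correlations matter for equity returns (Lo and MacKinlay, 1990), and they determine how the covariance of returns depends on the holding period. Dynamic factor models describe them under structural assumptions on the data (Forni et al., 2000). We make no such assumptions.

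### 1.3 Number of factors

The problem without lags is well understood. A data-independent linear map needs dimension of order $\varepsilon^{-2}\log(1/\delta)$ (Kane et al., 2011; Jayram and Woodruff, 2013), and Burr et al. (2018) showed that the sharp constant is 4. For $N$ given vectors with $N$ large, order $\varepsilon^{-2}\log N$ is needed even by nonlinear maps (Larsen and Nelson, 2017; Alon and Klartag, 2017). Jain (2026) settled the remaining range of $N$.

We know of no corresponding result with lags. Huang and Becker (2020) preserve autocorrelations by sketching, but they compress the cross-section and keep the time axis. The closest mathematical problem is the compression of quantum models studied by Stark and Harrow (2014). They use a trace argument to show that each well-distinguished measurement outcome costs a dimension. A related count over frequency bands enters our lower bounds.

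Two classical ideas are also used below. One is the optimality of the parabolic smoothing kernel (Hodges and Lehmann, 1956; Epanechnikov, 1969). The other is that positive kernels cannot approximate beyond second order (Korovkin, 1960).

### 1.4 This study

Section 2 shows that white-noise factors erase lagged covariances and constructs a model that preserves them. No data-independent linear model improves on it, even in the leading constant. Section 3 treats models fitted to the data. Section 4 shows that the model of Tanskanen et al. attains the optimal rate once its white noise is replaced by narrow-band noise. Section 5 discusses the results, and the proofs are in Appendix A.

## 2 Random factor models with lags

### 2.1 Notations

Let $\mathbb R^d_0$ be the space of zero-mean series of length $d$. We extend series by zeros to elements of $\ell^2(\mathbb Z)$, and write $(Su)_m=u_{m+1}$ and $\hat u(x)=\sum_m u_me^{-imx}$. For $h\ge0$, set

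$$
c_h(u,v)=\langle u,S^hv\rangle=\sum_{m=1}^{d-h}u_mv_{m+h}=\operatorname{Re}\frac1\pi\int_0^\pi \overline{\hat u(x)}\,\hat v(x)e^{ihx}\,dx. \tag{1}
$$

This is $d-1$ times the sample cross-covariance at lag $h$. For unit vectors it is the sample cross-correlation. Negative lags are obtained by exchanging $u$ and $v$. Complex inner products are conjugate-linear in the first argument, and $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

| Parameter | Meaning |
|---|---|
| $d$ | length of each series |
| $N$ | number of series |
| $k$ | number of factors |
| $H\ge1$ | largest lag to be preserved |
| $\varepsilon,\ \delta$ | accuracy and failure probability |

### 2.2 Linear factor models

A *random $k$-factor model* is any random linear map $P:\mathbb R_0^d\to\mathbb R_0^d$ of rank at most $k$ whose law does not depend on the data. A basis of its range gives the factors, and the coordinates of $Pu$ are the loadings of $u$. Its error at lag $h$ is

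$$
e_h(u,v)=c_h(Pu,Pv)-c_h(u,v).
$$

We measure the best possible accuracy in two ways. In both, $u$ and $v$ range over the unit vectors of $\mathbb R^d_0$, and $0\le h\le H$. The first is

$$
\mathrm{MSE}(k,H,d)=\inf_P\ \sup_{u,v,h}\ \mathbb E\big[e_h(u,v)^2\big].
$$

The second is $k_*(\varepsilon,\delta,H,d)$, the least $k$ for which some model satisfies $\mathbb P[|e_h(u,v)|>\varepsilon]\le\delta$ for each $u,v,h$.

### 2.3 White-noise factors

The model of Tanskanen et al. is $P=aB^\top B$, where $B\in\mathbb R^{k\times d}$ has independent $N(0,1)$ entries and $a=[k(k+d)]^{-1/2}$. Isserlis' theorem gives

$$
\mathbb E[B^\top BAB^\top B]=k^2A+kA^\top+k\operatorname{tr}(A)\,1 .
$$

The matrix of $c_h$ has zero trace for $h\ge1$. Hence, before the output is centered,

$$
\mathbb E[c_h(Pu,Pv)]=\frac{k\,c_h(u,v)+c_h(v,u)}{k+d},\qquad h\ge1 .
$$

With $d=3305$, as in their equity data, and $k=100$, about three percent of each autocovariance remains.

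### 2.4 The narrow-band model

#### 2.4.1 Definition and properties

The model has two parameters, a small $t>0$ and a large integer $n$. Put

$$
b=\frac{2\sqrt t}{H},\qquad \phi(y)=\Big(1-\frac{y^2}{b^2}\Big)_+,\qquad K=\frac{3}{4b}\,\phi,\qquad \Delta=\frac\pi n,\qquad q=\Big\lceil \frac b\Delta\Big\rceil. \tag{2}
$$

Thus $K$ is the parabolic probability density on $[-b,b]$. For $-q\le j<n+q$, define

$$
I_j=[j\Delta,(j+1)\Delta],\qquad w_j(x)=\int_{I_j}K(y-x)\,dy .
$$

The weights $w_j(x)$ sum to one for every $x\in[0,\pi]$.

Assume $2q\le n$ and $d>4n$. Choose a multiple $\theta_j$ of $2\pi/d$ in the open left half of each $I_j$. Each $-\theta_j$ then lies in the open right half of a grid cell, so the numbers $\pm\theta_j$ are distinct and non-zero modulo $2\pi$. It follows that the $2(n+2q)$ series $\sqrt{2/d}\cos(m\theta_j)$ and $\sqrt{2/d}\sin(m\theta_j)$ are orthonormal and have zero mean. They are the factors.

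The loadings are $z_j(u)=\sum_m g_{jm}u_m$. The vectors $(g_{jm})_m$ are independent, circularly symmetric complex Gaussian vectors, with covariance fixed by

$$
\mathbb E\big[\overline{z_j(u)}z_j(v)\big]=\frac1\pi\int_0^\pi w_j(x)\,\overline{\hat u(x)}\,\hat v(x)\,dx. \tag{3}
$$

In other words, $z_j(u)$ is the projection of $u$ onto stationary noise with frequencies near $\theta_j$. The model is

$$
(Pu)_m=\sqrt{\frac{2(1+t/5)}{d}}\ \sum_j\operatorname{Re}\big(z_j(u)e^{im\theta_j}\big),\qquad 1\le m\le d. \tag{4}
$$

The factor $1+t/5$ divides the bias equally between lags $0$ and $H$.

#### 2.4.2 Covariance preservation

Theorem A.1 shows that, for long series,

$$
\mathrm{MSE}\sim\frac15\Big(\frac{15\pi H}{4k}\Big)^{4/5},\qquad k_*\sim\frac{15\pi}{8}\,\frac{H\log(1/\delta)}{\varepsilon^{5/2}}, \tag{5}
$$

and that the model (4) attains both values. The formulas are uniform in $H$. The lower bounds assume neither Gaussianity nor independence, and they allow factors of any shape.

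Informally, the exponent arises as follows. A sinusoid is determined by its lagged covariances, and keeping these within $\varepsilon$ confines its reconstruction to a frequency band of width about $\sqrt\varepsilon/H$. There are about $H/\sqrt\varepsilon$ such bands. Each band contains many orthogonal input series, so each needs about $\varepsilon^{-2}\log(1/\delta)$ factors of its own.

## 3 Application to fitted factor models

Let $x_1,\dots,x_N\in\mathbb R_0^d$ be unit vectors. We call series $y_1,\dots,y_N$ an *$(\varepsilon,H)$-accurate reconstruction* if

$$
|c_h(y_\alpha,y_{\alpha'})-c_h(x_\alpha,x_{\alpha'})|\le\varepsilon\qquad\text{for all }\alpha,\alpha'\text{ and }0\le h\le H. \tag{6}
$$

Its number of factors is the dimension of the span of the $y_\alpha$. The reconstruction may depend on the data in any way. This includes principal component analysis, with or without a rescaling of volatilities. It also includes dynamic models with finitely many lagged loadings, if each lag of each factor is counted.

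For $N\ge(H/\varepsilon)^4$, Corollary A.2 shows that the worst-case number of factors is, up to absolute constants,

$$
\min\{d,\ H\varepsilon^{-5/2}\log N\}.
$$

A model that never sees the data attains this order. Remark A.5 shows that uncorrelated idiosyncratic terms do not remove the lower bound.

## 4 Universality of the rate

The factors in (4) are sinusoids, and only the loadings are random. The rate does not depend on this arrangement. One can keep the form $P=aB^\top B$, the constant $a$ and the $N(0,1)$ law of each entry of $B$, and change only the serial correlation within the rows.

With narrow-band rows, Remark A.4 bounds the mean square error by $(1+o(1))\frac15(15\pi H/k)^{4/5}$ in the limit of long series. This symmetric model therefore needs asymptotically at most four times the optimal number of factors.

## 5 Discussion

### 5.1 The cost of rebuilding a time-series

Lagged covariances can be *estimated* from $O(H\varepsilon^{-2}\log(1/\delta))$ numbers per series, by storing a random projection of each of $u,Su,\dots,S^Hu$. The extra factor $\varepsilon^{-1/2}$ in (5) is the cost of requiring the estimates to be the covariances of actual series in a common $k$-dimensional space.

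The exponent $4/5$ and the parabolic kernel are familiar from kernel smoothing. There the rate reflects a smoothness assumption, and kernels with negative values do better on smoother functions. Here no smoothness is assumed. Positivity is forced because the rebuilt series have non-negative spectra.

### 5.2 Scope of the results

The formulas (5) describe the worst case, which consists of series with sharply peaked spectra. For a flat spectrum the quantities $p_j$ in (9) are at most $1/n$, and the variance bound there returns to about $2/k$.

We have not determined the constants when $k$ is comparable to $d$. For fitted models, the sharp constant and the range $N<(H/\varepsilon)^4$ remain open.

## Appendix A. Accuracy of lagged covariances

**Theorem A.1.** *In items 1 and 2 the parameters run through an arbitrary sequence, along which $H\ge1$ may be fixed or may vary.*

1. *If $k/H\to\infty$ and $d/k\to\infty$, then*
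$$\mathrm{MSE}(k,H,d)=(1+o(1))\,\frac15\Big(\frac{15\pi H}{4k}\Big)^{4/5}.$$
2. *Let $k_0=\frac{15\pi}{8}H\varepsilon^{-5/2}\log(1/\delta)$. If $\varepsilon\to0$, $\delta\to0$ and $d/k_0\to\infty$, then $k_*(\varepsilon,\delta,H,d)=(1+o(1))\,k_0$.*
3. *There are absolute constants $c,C,\varepsilon_0>0$ with the following property. If $\varepsilon\le\varepsilon_0$, $N\ge(H/\varepsilon)^4$ and $d\ge CH\varepsilon^{-5/2}\log N$, then there are $N$ unit vectors in $\mathbb R_0^d$ for which every $(\varepsilon,H)$-accurate reconstruction has at least $cH\varepsilon^{-5/2}\log N$ factors.*

For a whole data set, the theorem has the following consequence.

**Corollary A.2.** *There are absolute constants $c',C',\varepsilon_1>0$ such that the following hold for $d\ge2$, $\varepsilon\le\varepsilon_1$ and $N\ge(H/\varepsilon)^4$, with $k_1=\min\{d,H\varepsilon^{-5/2}\log N\}$.*

1. *Some random model with at most $C'k_1$ factors gives an $(\varepsilon,H)$-accurate reconstruction of any given $N$ unit vectors in $\mathbb R_0^d$ with probability at least $1-1/N$.*
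2. *For some $N$ unit vectors in $\mathbb R_0^d$, every $(\varepsilon,H)$-accurate reconstruction has at least $c'k_1$ factors.*

*Proof of the Corollary.* Take $\delta=N^{-4}$. Item 2 of the Theorem holds along every sequence, so there is an absolute $C_1\ge1$ such that $k_*\le2k_0$ whenever $\varepsilon_1$ is small enough and $d\ge C_1k_0$. A union bound over the $N^2(H+1)\le N^3$ conditions in (6) then gives the first claim. If $d<C_1k_0$, use the identity map.

The second claim is item 3 when $d\ge CH\varepsilon^{-5/2}\log N$. Otherwise we weaken the problem gradually: lower $H$ to 1, then raise $\varepsilon$ to $\varepsilon_0$, then lower $N$ to $\lceil\varepsilon_0^{-4}\rceil$. This keeps $N\ge(H/\varepsilon)^4$, and it can be done in steps that change $CH\varepsilon^{-5/2}\log N$ by a factor of at most 2. If this quantity enters $[d/2,d]$, apply item 3 there and repeat series to restore the original $N$. If it does not, then $d$ is bounded by an absolute constant, and one factor is always needed. ∎

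*Proof of the Theorem.* We first prove the upper bounds. We then prove one deterministic lemma and derive both sharp lower bounds from it. Item 3 comes last. Throughout, $\ell=\log(1/\delta)$.

### A.1 Upper bounds in items 1 and 2

Use the model (4), with $t\to0$ to be chosen. Let $n$ be the largest integer with $2(n+2q)\le k$. Since $b\to0$ and $k\to\infty$, we have $\Delta\sim2\pi/k$.

Fix unit vectors $u,v$ and a lag $h\le H$. For $m\in\mathbb Z$ let $y_m=\sqrt{2/d}\sum_j\operatorname{Re}(z_j(u)e^{im\theta_j})$, and define $y'_m$ from $v$ in the same way. Orthogonality of the sinusoids gives $c_h(Pu,Pv)=(1+t/5)(Q-Q')$, where

$$
Q=\operatorname{Re}\sum_j\overline{z_j(u)}z_j(v)e^{ih\theta_j},\qquad Q'=\sum_{m=d-h+1}^dy_my'_{m+h}. \tag{7}
$$

Let $\gamma_h=\int K(y)\cos(hy)\,dy$. Since $\int y^2K=b^2/5$, we have $1-2t/5\le\gamma_h\le1$. Replacing $\theta_j$ by the integration variable in each $w_j$ shows that $|\sum_jw_j(x)e^{ih\theta_j}-\gamma_he^{ihx}|\le H\Delta$ on $[0,\pi]$. By (1) and (3),

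$$
|\mathbb EQ-\gamma_hc_h(u,v)|\le H\Delta. \tag{8}
$$

Put $p_j=\mathbb E|z_j(u)|^2$ and $p_j'=\mathbb E|z_j(v)|^2$. These are averages of $w_j$ against probability densities on $[0,\pi]$, so $\sum_jp_j=1$ and $p_j\le 3\Delta/(4b)$. The inequalities of Jensen and Cauchy–Schwarz give

$$
\sum_jp_j^2\le\sup_x\sum_jw_j(x)^2\le\Delta\int K^2=\frac{3\Delta}{5b}.
$$

The same holds for $p'_j$. Jointly circular Gaussian variables satisfy
$$\operatorname{Var}\operatorname{Re}(\bar zz')=\tfrac12\big(\mathbb E|z|^2\,\mathbb E|z'|^2+\operatorname{Re}[(\mathbb E\bar zz')^2]\big)\le \mathbb E|z|^2\,\mathbb E|z'|^2 .$$
The terms of $Q$ are independent, and hence

$$
\operatorname{Var}Q\le\sum_jp_jp'_j\le\frac{3\Delta}{5b}. \tag{9}
$$

Now write $Q$ and $Q'$ as quadratic forms in a standard real Gaussian vector $g$. The matrix of $Q$ has one diagonal block for each $j$, of operator norm at most $(p_jp_j')^{1/2}$. Each $y_m$ and $y_m'$ has variance $1/d$. The trace and the Hilbert–Schmidt norm of the matrix of $Q'$ are therefore at most $H/d\le H\Delta$ in absolute value.

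Altogether, $c_h(Pu,Pv)=g^\top Ag$ with $A$ symmetric, and

$$
|\mathbb Ee_h|\le\frac t5+O(t^2+H\Delta),\qquad
\sqrt2\,\|A\|_2\le\Big(1+\frac t5\Big)\sqrt{\frac{3\Delta}{5b}}+O(H\Delta),\qquad
\|A\|=O\Big(\frac\Delta b\Big). \tag{10}
$$

Here $\operatorname{Var}e_h=2\|A\|_2^2$ and $3\Delta/(5b)\sim3\pi H/(5k\sqrt t)$.

For item 1, take $t=(15\pi H/(4k))^{2/5}$. Then $H\Delta=O(t^{5/2})$ and $3\Delta/(5b)\sim4t^2/25$. Thus
$$\mathbb Ee_h^2\le(1+o(1))\Big(\frac{t^2}{25}+\frac{4t^2}{25}\Big)=(1+o(1))\frac{t^2}5 .$$

For item 2, fix $\eta>0$ and take $t=\varepsilon$ and $k=\lceil(1+\eta)k_0\rceil$. We use the standard inequality

$$
\mathbb P\big[|g^\top Ag-\operatorname{tr}A|>2\|A\|_2\sqrt x+2\|A\|x\big]\le2e^{-x}.
$$

It is Lemma 1 of Laurent and Massart (2000), whose proof applies to eigenvalues of either sign. Let $x=\log(2/\delta)\sim\ell$. Now $3\Delta/(5b)\sim8\varepsilon^2/(25(1+\eta)\ell)$ and $H\Delta=O(\varepsilon^{5/2}/\ell)$. By (10), with probability at least $1-\delta$,

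$$
|e_h|\le\Big(\frac15+\frac{4}{5\sqrt{1+\eta}}+o(1)\Big)\varepsilon .
$$

This is eventually less than $\varepsilon$, and $\eta$ was arbitrary.

### A.2 An inequality for every map of rank at most $k$

We need the elementary bound

$$
\psi(y):=\frac1H\sum_{h=1}^H(1-\cos hy)\ge\frac1{15}\min\{1,H^2y^2\},\qquad |y|\le\pi. \tag{11}
$$

For $H|y|\le\pi$ it follows from $1-\cos hy\ge2h^2y^2/\pi^2$. For $H|y|\ge\pi$ it follows from $\sum_{h=1}^H\cos hy\le1/(2|\sin(y/2)|)\le H/2$.

Let $t\to0$, define $b$ and $\phi$ by (2), and put

$$
\kappa=\frac{16kb}{15\pi}=\frac{32k\sqrt t}{15\pi H}.
$$

Assume that $\kappa\to\infty$, $d/k\to\infty$ and $H/d=o(t)$. These conditions hold in both applications below. Choose an even integer $D$ with $\kappa=o(D)$ and $D=o(db)$. Then $\tau:=\pi D/d=o(b)$.

For $1\le j\le M:=\lfloor(d-2)/D\rfloor$, let $U_j\subset\mathbb R_0^d$ be spanned by the sines and cosines with frequencies $\omega_l=2\pi l/d$, where $(j-1)D/2<l\le jD/2$. This space has dimension $D$, and its frequencies lie within $\tau$ of $j\tau$. Also $M\tau\to\pi$.

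The cyclic shift $(Ru)_m=u_{m+1\bmod d}$ acts orthogonally on $U_j$. For a fixed map $P$, define a symmetric operator $E_h$ on $U_j$ by

$$
\langle u,E_hu\rangle=e_h(u,R^{-h}u).
$$

We write $\overline{\operatorname{tr}}=D^{-1}\operatorname{tr}$ for the normalized trace on $U_j$.

**Lemma A.3.** *For each $P$ of rank at most $k$ there are operators $0\preceq Z_j\preceq1$ on $U_j$ such that*

$$
\frac1M\sum_j\operatorname{tr}Z_j^2\le(1+o(1))\,\kappa \tag{12}
$$

*and the following holds. If $P$ and $j$ satisfy*

$$
\overline{\operatorname{tr}}E_0=O(t),\qquad \overline{\operatorname{tr}}E_H=O(t),\qquad \frac1H\sum_{h=1}^H\overline{\operatorname{tr}}E_h=o(1),\qquad \operatorname{tr}Z_j^2=O(\kappa), \tag{13}
$$

*then*

$$
\overline{\operatorname{tr}}\,[E_0(1+tZ_j)]-\overline{\operatorname{tr}}\,[E_H(1-tZ_j)]\ge(2-o(1))\,t. \tag{14}
$$

*The bound (12) is uniform in $P$, and (14) is uniform over pairs $(P,j)$ for which (13) holds uniformly.*

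*Proof.* Let $P_j=W_j|P_j|$ be the polar decomposition of the restriction $P_j:U_j\to\ell^2(\mathbb Z)$ of $P$. Let $\Phi_j$ be the Fourier multiplier with the even symbol $\phi(|x|-j\tau)$, $|x|\le\pi$. Define $Z_j=W_j^\top\Phi_jW_j$.

If $\Pi$ is the orthogonal projection onto the range of $P$, then $W_jW_j^\top\preceq\Pi$. Hence $\operatorname{tr}Z_j^2\le\operatorname{tr}(W_j^\top\Phi_j^2W_j)\le\operatorname{tr}(\Pi\Phi_j^2)$. The function $\phi^2$ is unimodal, with maximum 1 and integral $16b/15$. Therefore

$$
\sum_j\operatorname{tr}Z_j^2\le k\sup_x\sum_j\phi(|x|-j\tau)^2\le k\Big(\frac{16b}{15\tau}+1\Big),
$$

which gives (12).

Now assume (13) and write $Z=Z_j$. Since $c_h(u,R^{-h}u)=|u|^2-\sum_{m>d-h}u_m^2$, we have

$$
E_h=A_h-1+G_h .
$$

Here $A_h$ is the symmetric part of $P_j^\top S^hP_jR^{-h}$, and $G_h\succeq0$ has $\overline{\operatorname{tr}}G_h=h/d$.

Let $f_l=d^{-1/2}(e^{im\omega_l})_{m=1}^d$, so that $Rf_l=e^{i\omega_l}f_l$. Computing the trace in the basis $\{f_l,\bar f_l\}$ gives

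$$
a_h:=\overline{\operatorname{tr}}A_h=\int_{-\pi}^\pi\cos(hy)\,\nu(dy),\qquad
\nu(dy)=\frac2D\sum_l\big|\widehat{Pf_l}(\omega_l+y)\big|^2\frac{dy}{2\pi}. \tag{15}
$$

By (13) and $H/d=o(t)$, the positive measure $\nu$ satisfies

$$
a_0=1+O(t),\qquad \beta:=a_0-a_H=\int(1-\cos Hy)\,d\nu=O(t),\qquad \int\psi\,d\nu=o(1).
$$

For $0<s\le1$ and $|y|\le\pi$, we have

$$
1-\phi(y)=\min\Big\{1,\frac{H^2y^2}{4t}\Big\}\le(1+s)\,\frac{1-\cos Hy}{2t}+\frac{15}{s}\,\psi(y).
$$

Indeed, if $H^2y^2\le s$, the first term on the right suffices by Taylor's formula. Otherwise the second term suffices by (11). Integrating, and letting $s\to0$ slowly, gives $\int\phi\,d\nu\ge1-\beta/(2t)-o(1)$.

If $x\in[-\pi,\pi]$ equals $\omega_l+y$ modulo $2\pi$, then $\big||x|-j\tau\big|\le|y|+\tau$. The symbol of $\Phi_j$ at $x$ is thus at least $\phi(y)-2\tau/b$. Since $A_0=|P_j|^2$, we obtain

$$
\overline{\operatorname{tr}}(A_0Z)=\overline{\operatorname{tr}}(P_j^\top\Phi_jP_j)\ge\int\phi\,d\nu-\frac{2\tau a_0}{b}\ge1-\frac{\beta}{2t}-o(1). \tag{16}
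$$

The same lower bound holds for $\overline{\operatorname{tr}}(A_HZ)$, because

$$
\big|\overline{\operatorname{tr}}[(A_0-A_H)Z]\big|\le D^{-1}\|P_jZ\|_2\,\|P_j-S^HP_jR^{-H}\|_2\le\sqrt{2a_0\beta}=o(1).
$$

Finally, $\overline{\operatorname{tr}}Z\le(\operatorname{tr}Z^2/D)^{1/2}=o(1)$. The left side of (14) equals

$$
\beta+t\,\overline{\operatorname{tr}}[(A_0+A_H)Z]-2t\,\overline{\operatorname{tr}}Z-\overline{\operatorname{tr}}[G_H(1-tZ)].
$$

By the above bounds this is at least $\beta+2t\big(1-\beta/(2t)\big)-o(t)=2t-o(t)$. ∎

### A.3 Lower bound in item 1

Take $t=(15\pi H/(4k))^{2/5}$, so that $t^2\kappa=8$. Let a random model have worst-case mean square error $\rho$. We may assume $\rho\le t^2$. Choose $j$ uniformly from $\{1,\dots,M\}$, independently of $P$.

For $u\sim N(0,D^{-1}1)$ on $U_j$, the second moment of $\langle u,E_hu\rangle$ given $(P,j)$ is

$$
r_h=(\overline{\operatorname{tr}}E_h)^2+2D^{-2}\operatorname{tr}E_h^2 .
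$$

By Fubini's theorem, $\mathbb Er_h\le\rho\,\mathbb E|u|^4=\rho(1+2/D)$. By the Cauchy–Schwarz inequality,

$$
\big|\overline{\operatorname{tr}}[E_h(1\pm tZ_j)]\big|\le\sqrt{r_h}\,\sqrt{1+\tfrac12t^2\operatorname{tr}Z_j^2}. \tag{17}
$$

Fix a large $\Lambda$. By Markov's inequality, with probability at least $1-5/\Lambda$, the numbers $r_0$, $r_H$ and $H^{-1}\sum_{h=1}^H r_h$ are at most $\Lambda t^2$, and $\operatorname{tr}Z_j^2\le\Lambda\kappa$. On this event (13) holds uniformly.

We combine (14) with (17), take expectations and apply Cauchy–Schwarz once more. With (12), this gives

$$
(2-o(1))\,t\,\Big(1-\frac5\Lambda\Big)\le(2+o(1))\sqrt\rho\,\sqrt{1+\tfrac12t^2\kappa}=(2+o(1))\sqrt{5\rho}.
$$

Since $\Lambda$ is arbitrary, $\rho\ge(1-o(1))t^2/5$. This proves item 1.

### A.4 Lower bound in item 2

Suppose that, for some fixed $\eta\in(0,1)$, a model with $k=\lfloor(1-\eta)k_0\rfloor$ meets the requirement along a subsequence. Fix $\lambda>1$ with $\sigma:=\lambda^{7/2}(1-\eta)<1$, and take $t=\lambda\varepsilon$. Then $\lambda t^2\kappa/4\le\sigma\ell$.

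Let $\mu_0=N(0,D^{-1}1)$ on $U_j$, and define

$$
\mathcal B_h=\{u\in U_j:|\langle u,E_hu\rangle|>\varepsilon|u|^2\},\qquad \delta_h=\mu_0(\mathcal B_h).
$$

With $j$ uniform, $\mathbb E\delta_h\le\delta$. By (12), the event $\operatorname{tr}Z_j^2\le\lambda\kappa$ has probability at least $1-1/\lambda-o(1)$. Markov's inequality thus lets us fix a pair $(P,j)$ for which $Z=Z_j$ satisfies $\operatorname{tr}Z^2\le\lambda\kappa$, and for which $\delta_0$, $\delta_H$ and $H^{-1}\sum_{h=1}^H\delta_h$ are all $O(\delta)$.

We now change the measure to $\mu_\pm=N(0,D^{-1}(1\pm tZ))$. Under $\mu_\pm$, the variable $\log(d\mu_\pm/d\mu_0)$ has the law of

$$
\pm\tfrac t2\,g^\top Zg-\tfrac12\log\det(1\pm tZ),
$$

with $g$ standard Gaussian. Its mean is $(1+O(t))\,t^2\operatorname{tr}Z^2/4\le(\sigma+o(1))\ell$, and its variance is $t^2\operatorname{tr}Z^2/2=O(\ell)$. By Chebyshev's inequality, it exceeds $(1+\sigma)\ell/2$ with probability $O(1/\ell)$. Hence, for $h=0$ and $h=H$,

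$$
\mu_\pm(\mathcal B_h)\le O(1/\ell)+e^{(1+\sigma)\ell/2}\,\delta_h=o(1).
$$

Under each of $\mu_0$ and $\mu_\pm$, we have $|u|^2\to1$ in probability. So for these two lags, $|\langle u,E_hu\rangle|\le(1+o(1))\varepsilon$ with probability $1-o(1)$ under all three measures.

To pass from probabilities to means, let $Y$ be a Gaussian quadratic form with $\mathbb P[|Y|>y]\le p\le1/144$. Hypercontractivity gives $\mathbb EY^4\le81(\mathbb EY^2)^2$ (Janson, 1997, Theorem 5.10). Thus $\mathbb EY^2\le y^2+9\sqrt p\,\mathbb EY^2$, which implies $\mathbb EY^2\le4y^2$ and then

$$
|\mathbb EY|\le y(1+2\sqrt p). \tag{18}
$$

Applying (18) under the three measures yields

$$
|\overline{\operatorname{tr}}E_h|\le(1+o(1))\varepsilon,\qquad\big|\overline{\operatorname{tr}}[E_h(1\pm tZ)]\big|\le(1+o(1))\varepsilon,\qquad h\in\{0,H\}. \tag{19}
$$

For any lag with $\delta_h\le1/300$, (18) under $\mu_0$ eventually gives $|\overline{\operatorname{tr}}E_h|\le2\varepsilon$. The remaining lags form a fraction $O(\delta)$ of $\{1,\dots,H\}$, and for them $|\overline{\operatorname{tr}}E_h|\le a_0+1\le3$ by (15). Hence (13) holds.

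Now (14) and (19) give $(2-o(1))\lambda\varepsilon\le(2+o(1))\varepsilon$, which contradicts $\lambda>1$. This proves item 2.

### A.5 Proof of item 3

We use two published results, in which $c_0$ and $C_0$ are absolute constants.

* **Johnson and Lindenstrauss (1984).** For $0<s\le1/2$, any $N_0\ge2$ points of a Euclidean space can be mapped to dimension at most $C_0s^{-2}\log N_0$ with relative error at most $s$ in all squared distances.
* **Alon and Klartag (2017, Corollary 2.1).** Suppose $N_0^{-0.49}\le\varepsilon'\le0.1$ and $r=\lceil\varepsilon'^{-2}\log N_0\rceil\le N_0$. Then the unit ball of $\mathbb R^r$ contains points $\xi_1,\dots,\xi_{N_0}$ whose squared distances cannot be reproduced with additive error $\varepsilon'$ in any dimension below $c_0\varepsilon'^{-2}\log N_0$.

*The data.* Put $T=\lceil H/\sqrt\varepsilon\rceil$, $N_0=\lfloor N/(2T)\rfloor$ and $\varepsilon'=17\varepsilon$. For small $\varepsilon_0$ we have $N_0\ge N^{3/4}\ge\varepsilon^{-3}$, so the points $\xi_\alpha$ exist. For large $C$ we have $rT\le d$.

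Define the window $\chi_m=\sqrt{2/(3T)}\,(1-\cos(2\pi m/T))$ for $0\le m\le T$, and $\chi_m=0$ otherwise. It satisfies $|\chi|=1$ and $|S\chi-\chi|\le2\pi/T$. For $2\le j\le T-2$, let $\vartheta_j=2\pi j/T$ and

$$
\zeta_{j\alpha}(m)=e^{im\vartheta_j}\sum_{l=1}^{r}\xi_{\alpha,l}\,\chi_{m-(l-1)T}.
$$

These series are supported in $\{1,\dots,d\}$. They have zero mean, because one period of $\chi$ contains only the frequencies $0$ and $\pm2\pi/T$. The translates of $\chi$ by multiples of $T$ have disjoint supports, and so do those of $S\chi-\chi$. Hence, for $h\le H$,

$$
\langle\zeta_{j\alpha},\zeta_{j\alpha'}\rangle=\langle\xi_\alpha,\xi_{\alpha'}\rangle,\qquad |S^h\zeta_{j\alpha}-e^{ih\vartheta_j}\zeta_{j\alpha}|\le\frac{2\pi h}{T}\le2\pi\sqrt\varepsilon .
$$

The data set consists of the non-zero real and imaginary parts of the $\zeta_{j\alpha}$, scaled to unit length and repeated as needed to give $N$ series.

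*Spectral concentration.* Take an $(\varepsilon,H)$-accurate reconstruction with $k$ factors. Undo the scaling, which does not increase the errors, and recombine the real and imaginary parts. This gives vectors $\tilde\zeta_{j\alpha}$ in a complex space $V$ of dimension $k$, whose lagged inner products are within $4\varepsilon$ of those of the $\zeta_{j\alpha}$.

For each $j$, their squared distances are therefore within $16\varepsilon$ of those of the $\xi_\alpha$. Also

$$
|S^h\tilde\zeta_{j\alpha}-e^{ih\vartheta_j}\tilde\zeta_{j\alpha}|^2\le(4\pi^2+16)\varepsilon\le56\varepsilon .
$$

Averaging over $1\le h\le H$ shows that $\psi(x-\vartheta_j)$ has integral at most $28\varepsilon$ against the spectral measure of $\tilde\zeta_{j\alpha}$.

Let $\Lambda\ge3$ be an absolute constant to be chosen, and require $\varepsilon_0\le\Lambda^{-2}$. Let $J_j$ be the arc of half-width $\Lambda\sqrt\varepsilon/H$ around $\vartheta_j$. By (11), the spectral mass of $\tilde\zeta_{j\alpha}$ outside $J_j$ is at most $420/\Lambda^2$.

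*A band with few factors.* Let $\Gamma_j$ be the compression to $V$ of the Fourier multiplier $\mathbf 1_{J_j}$. Each frequency lies in at most $2\Lambda/\pi+1\le\Lambda$ of the arcs, so $\sum_j\operatorname{tr}\Gamma_j\le\Lambda k$. Fix $j$ with $\operatorname{tr}\Gamma_j\le\Lambda k/(T-3)$.

The eigenvectors of $\Gamma_j$ with eigenvalue at least $1/2$ span a space $V'$ of real dimension at most $4\Lambda k/(T-3)$. The component $\zeta''_\alpha$ of $\tilde\zeta_{j\alpha}$ orthogonal to $V'$ satisfies

$$
|\zeta''_\alpha|^2\le2\langle\tilde\zeta_{j\alpha},(1-\Gamma_j)\tilde\zeta_{j\alpha}\rangle\le840/\Lambda^2 .
$$

The squared distances between these components are thus at most $3360/\Lambda^2$.

Apply the Johnson–Lindenstrauss lemma to the $\zeta''_\alpha$ with $s=\varepsilon\Lambda^2/3360$, and keep the components in $V'$ unchanged. The resulting points reproduce the squared distances of the $\xi_\alpha$ within $17\varepsilon$. By the Alon–Klartag bound,

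$$
\frac{4\Lambda k}{T-3}+\frac{3360^2\,C_0}{\Lambda^4}\,\frac{\log N_0}{\varepsilon^2}\ \ge\ \frac{c_0}{17^2}\,\frac{\log N_0}{\varepsilon^2}.
$$

Choose $\Lambda$ so that the second term on the left is at most half of the right side. Since $\log N_0\ge\frac34\log N$, we get $k\ge cH\varepsilon^{-5/2}\log N$. This completes the proof of the Theorem. ∎

**Remark A.4 (the symmetric model).** Let $k=2n$ and $b=H^{-1}(15\pi H/k)^{1/5}$, with $k/H$ large. Define $K$, $\Delta$, $I_j$ and $w_j$ as in Section 2.4.1, now regarding $w_j$ as a function on the circle. Let $\theta_j$ be the midpoint of $I_j$.

For $0\le j<n$, take independent stationary circular Gaussian sequences $F_j$ with

$$
\mathbb E[\overline{F_{jm}}F_{j,m+h}]=\frac1\Delta\int_{-\pi}^\pi w_j(x)e^{ihx}\,dx=\gamma_h'e^{ih\theta_j}.
$$

Here $\gamma'_h$ is real, $|\gamma'_h|\le1$, and $|\gamma'_h-\gamma_h|\le H\Delta$ for $h\le H$. Let the rows of $B$ be $\sqrt2\operatorname{Re}F_j$ and $\sqrt2\operatorname{Im}F_j$. Let $Pu$ be the centered version of $aB^\top Bu$, with $a=[k(k+d)]^{-1/2}$.

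With $z_j(u)=n^{-1/2}\sum_m\overline{F_{jm}}u_m$, we have $B^\top Bu=2\sqrt n\sum_j\operatorname{Re}(z_j(u)F_j)$. Let $d\to\infty$ with $k$ and $H$ fixed. By the ergodic theorem, the sample means and lagged sample covariances of the rows converge to their expectations in every $L^p$, $p<\infty$. The moments of $z_j(u)$ are bounded uniformly in $d$ and in the unit vector $u$. Hence $c_h(Pu,Pv)-\gamma_h'Q\to0$ in $L^2$, uniformly in $u$ and $v$, with $Q$ as in (7).

Formula (3) now holds with the integral taken over $[-\pi,\pi]$. Since $w_j(-x)=w_{-1-j}(x)$ and $\theta_{-1-j}=-\theta_j$, folding this integral onto $[0,\pi]$ gives (8) again. The quantity $p_j$ becomes an average of $w_j+w_{-1-j}$, so the bound (9) is doubled. The limit superior of the worst-case mean square error is therefore at most

$$
\Big(\frac{H^2b^2}{5}+O(H\Delta)\Big)^2+\frac{12\pi}{5kb}=(1+o(1))\,\frac15\Big(\frac{15\pi H}{k}\Big)^{4/5}\qquad(k/H\to\infty).
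$$

**Remark A.5 (idiosyncratic terms).** In a model with uncorrelated idiosyncratic terms, the common components need to satisfy (6) only for $\alpha\ne\alpha'$, and they have $|y_\alpha|\le1$. List each series of the data set in item 3 a total of $\lceil1/\varepsilon\rceil$ times, and average the common components of its copies. The averages lie in the same factor space and satisfy all of (6) with error $3\varepsilon$. Item 3, applied with $3\varepsilon$, thus gives the same order of lower bound when $N\ge 2(H/\varepsilon)^5$.
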